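# THE COST OF USING ONLY THE SIGN OF THE CONSTRAINT IN SEMISMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## PREFACE

Several classical methods for nonsmooth constrained problems ask whether a trial point is feasible and then take a generalized gradient of either the objective or the constraint. They never ask by how much the constraint is violated. This paper measures what is lost, in the worst case, by not asking.

## ABSTRACT

Mifflin's algorithm for minimizing $f$ subject to $h\le 0$ uses the sign of $h$, but not its magnitude. It seeks a feasible point at which some convex combination of generalized gradients, taken within distance $\delta$, has norm at most $\varepsilon$. Gradients of $f$ count only where $h\le0$, and gradients of $h$ only where $h\ge0$.

We study this task for $L$-Lipschitz, weakly upper semismooth functions and a feasible starting point with objective gap at most $\Delta$. Assume that $L/\varepsilon$ and $\Delta/(\delta\varepsilon)$ exceed certain absolute constants. We show that the best dimension-free bound on the number of evaluations made by a randomized method that ignores the magnitude of $h$ is of order $\Delta L^3/(\delta\varepsilon^4)$. The lower bound, which requires very large dimension, holds even if all other local information about $f$ and $h$ is supplied. When the magnitude is supplied too, the order is $\Delta L^2/(\delta\varepsilon^3)$, up to a factor $\log(L/\varepsilon)$.

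## 1. INTRODUCTION

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)\le 0,$$

where $f$ and $h$ are Lipschitz functions on $R^n$ that may be neither smooth nor convex. Mifflin [17], building on Wolfe [20], Poljak [19] and Merrill [16], gave a method that treats the boundary of the feasible set as one more place where the gradient jumps. It collects generalized gradients of $f$ at feasible points and of $h$ at infeasible points, and searches opposite to their shortest convex combination. Its line search, its direction finding problem and its deletion rules all use $h(y)$ only through its sign.

We ask whether anything is lost by discarding the magnitude of $h(y)$. The goal is the one certified by Step 2e of [17] under deletion rule I: a feasible point such that gradients collected as above, within distance $\delta$, have a convex combination of norm at most $\varepsilon$.

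Suppose that $f$ and $h$ are $L$-Lipschitz and "weakly upper semismooth", that a feasible point with objective gap at most $\Delta$ is given, and that $L/\varepsilon$ and $\Delta/(\delta\varepsilon)$ exceed absolute constants. For randomized methods we prove the following bounds on the number of evaluations, up to absolute constant factors.

| What is known of $h(y)$ | Sufficient in every dimension | Necessary in large dimension |
|---|---|---|
| its sign | $\Delta L^3/(\delta\varepsilon^4)$ | $\Delta L^3/(\delta\varepsilon^4)$ |
| its value | $\Delta L^2\log(L/\varepsilon)/(\delta\varepsilon^3)$ | $\Delta L^2/(\delta\varepsilon^3)$ |

The first upper bound is attained by a simplified form of Mifflin's method, with one random trial in place of the line search. The second needs a new method, which also evaluates $f$ at infeasible points. The first lower bound permits such evaluations. It even reveals $f$ near each trial point, and $h$ near it up to an additive constant. So the two rows differ by one real number per evaluation, and that number is worth a factor $L/\varepsilon$, up to a logarithm.

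For unconstrained problems, approximate stationarity of this kind goes back to Goldstein [10]. Zhang et al. [21] obtained a dimension-free bound of order $\delta^{-1}\varepsilon^{-3}$ by sampling a gradient at a random point of the search segment, a device we borrow; see also [7]. Kornowski [13] proved a matching lower bound for zero-respecting methods with exact gradients. Deterministic methods need exponentially many evaluations in the dimension [8,14]; see also [12], and [9] for constraints. Constrained problems with stochastic objectives are treated in [3].

The closest work is that of Grimmer and Jia [11]. They obtain the order $\delta^{-1}\varepsilon^{-3}$ for Lipschitz constraints by descending on $\max\{f(\cdot)-f(x),h(\cdot)\}$, which requires values of $h$. Their Fritz John condition allows gradients of $f$ at infeasible points and gradients of $h$ at strictly feasible points. The condition used here allows neither, and it implies theirs with complementarity tolerance $2L\delta$. Our second method reaches this stronger condition at their rate, up to a logarithm. Our lower bounds are claimed only for the stronger condition.

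The lower bounds use chains of coordinates hidden by a random rotation [4,18]. Chains that advance only with small probability were introduced in [1] for noisy oracles, and perturbations at very small scales are used in [12,15]. Our oracle is exact, and the main difficulty is to keep exact values of $f$ from disclosing where the chain advances.

Section 2 contains definitions and three estimates. The two algorithms are stated in section 3 and analyzed in section 4. Section 5 constructs the difficult problems, and section 6 proves the lower bounds.

We write $|\cdot|$ for the Euclidean norm, $\alpha_+$ for $\max\{\alpha,0\}$ and $\partial F$ for Clarke's generalized gradient [5]. As in [17], $Nr(G)$ is the shortest vector in the convex hull of a finite set $G$.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

### 2a. Problems and Stationarity

**Definition 1** [17]. A locally Lipschitz function $F$ is *weakly upper semismooth* if, for all $x$ and $d$, all $t_k\downarrow0$ and all $g_k\in\partial F(x+t_kd)$,

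$$\liminf_{k\to\infty}\,\langle g_k,d\rangle\ \ge\ \limsup_{t\downarrow0}\,[F(x+td)-F(x)]/t .$$

**Proposition 1.** *Let $F$ be weakly upper semismooth and let $\psi(t)=F(x+td)$. For almost every $t$ we have $\psi'(t)\le\langle g,d\rangle$ for all $g\in\partial F(x+td)$.*

*Proof:* Let $\mu(t)=\min\{\langle g,d\rangle:g\in\partial F(x+td)\}$. Suppose that $\psi'(t)$ exists and exceeds $\mu(t)$, and take a rational $c$ strictly between them. By Definition 1, $t$ is a point of $\{\mu<c\}$ that is isolated from the right. A subset of the line has only countably many such points. □

Let $\mathcal P_n(L,\Delta)$ be the class of triples $(f,h,x_0)$ such that $f$ and $h$ are $L$-Lipschitz and weakly upper semismooth on $R^n$, $x_0$ is feasible, and $f(x_0)-f(x)\le\Delta$ for all feasible $x$. Merrill's map is

$$M(y)=\begin{cases}\partial f(y)&\text{if }h(y)<0,\\ \operatorname{conv}(\partial f(y)\cup\partial h(y))&\text{if }h(y)=0,\\ \partial h(y)&\text{if }h(y)>0.\end{cases}$$

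**Definition 2.** A point $x$ is *$(\delta,\varepsilon)$-stationary* if it is feasible and the convex hull of $\bigcup_{|y-x|\le\delta}M(y)$ contains a vector of norm at most $\varepsilon$.

### 2b. Oracles

The *germ* of a function at $y$ is its equivalence class under agreement on some neighborhood of $y$.

**Definition 3.** Called at any $y\in R^n$, the *sign oracle* returns the germ of $f$, the germ of $h-h(y)$ and the sign of $h(y)$. The *value oracle* returns $h(y)$ as well.

A *method* knows $n,L,\Delta,\delta,\varepsilon$ and $x_0$. It chooses each call, and finally an output, as a measurable function of the earlier answers and of a random seed.

Our algorithms use little of this information. Apart from function values or signs, they need only a Borel selection $g$ with $g(y)\in\partial f(y)$ if $h(y)\le0$ and $g(y)\in\partial h(y)$ if $h(y)>0$. Either oracle provides one, for example the element of least norm.

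### 2c. Directions and Segments

From here through section 4 we assume $0<\varepsilon\le L$, and we replace $f$ and $h$ by $f(\delta\,\cdot)/(\delta\varepsilon)$ and $h(\delta\,\cdot)/(\delta\varepsilon)$. We then seek a $(1,1)$-stationary point, the gap is at most $\Delta/(\delta\varepsilon)$, and the Lipschitz constant is

$$K=L/\varepsilon\ge1 .$$

Put $w(\emptyset)=0$, and $w(G)=-Nr(G)/|Nr(G)|^2$ when $Nr(G)\ne0$. The next result plays the role of Lemma 4.4 of [17]. It is a form of the squared loss estimate familiar in linear classification [6].

**Proposition 2.** *Let $G\subset G'$ be finite sets of vectors of norm at most $K$ for which $w=w(G)$ and $w'=w(G')$ are defined. Then, for each $g\in G'$,*

$$K^{-2}(1+\langle g,w\rangle)_+^2\ \le\ |w'-w|^2\ \le\ |w'|^2-|w|^2 .$$

*Proof:* Since $\langle g,Nr(G)\rangle\ge|Nr(G)|^2$ for $g\in G$, the vector $w$ lies in the convex set $\{v:\langle g,v\rangle\le-1\text{ for all }g\in G\}$. It is the shortest vector there, because every member satisfies $\langle Nr(G),v\rangle\le-1$. (For empty $G$ this conclusion is trivial.) The set contains $w'$, so $\langle w,w'-w\rangle\ge0$, which is the second inequality. The first follows from $1+\langle g,w\rangle\le\langle g,w-w'\rangle$. □

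Now consider a segment $y(t)=a+t\ell w$, $0\le t\le1$, where $\ell>0$ and $|w|\le1$. Define

$$\varphi(t)=f(y(t))/\ell+t,\qquad \eta(t)=h(y(t))_+/\ell,\qquad e(t)=(1+\langle g(y(t)),w\rangle)_+ .$$

Let $Z=\{t:\eta(t)>0\}$, let $p$ be the measure of $Z$, and let $\Gamma=\int_0^1e^2$. Note that $\varphi$ is $2K$-Lipschitz and $\eta$ is $K$-Lipschitz.

**Proposition 3.** *We have $\varphi'\le e$ almost everywhere outside $Z$, and $p\le2\eta(0)+\Gamma$.*

*Proof:* Proposition 1 gives the first statement. It also gives $\eta'\le e-1\le(e^2-1)/2$ almost everywhere on $Z$. Almost everywhere outside $Z$ we have $\eta'=0$. Hence $0\le\eta(1)\le\eta(0)+(\Gamma-p)/2$. □

## 3. THE ALGORITHMS

The first algorithm uses only the information used in [17]. In particular, it evaluates $f$ only at feasible points.

**Algorithm I.**

*Step 0* (Initialization). Set $x=x_0$.

*Step 1* (Reset). Set $G=\emptyset$ and $w=0$.

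*Step 2* (Trial). Draw $t$ uniformly from $(0,1)$ and set $y=x+tw$. If

$$h(y)\le0\quad\text{and}\quad f(y)\le f(x)-\tfrac14,\tag{3.1}$$

make a *serious step*: replace $x$ by $y$ and go to Step 1.

*Step 3* (Update). Add $g(y)$ to $G$. If $|Nr(G)|\le1$, stop and output $x$. Otherwise set $w=w(G)$ and go to Step 2.

This algorithm is slow when $f$ falls along the feasible part of the segment and climbs back inside thin infeasible layers. A random trial seldom lands in such a layer. The second algorithm, once it has landed in one, uses $h(y)$ to choose a length scale and stores a short segment on which to continue sampling. Put

$$A=2^{14}K^2,\qquad \nu=\lceil\log_2(2KA)\rceil=\lceil15+3\log_2K\rceil,$$

and define the *score* of a segment by

$$Q(a,\ell,w)=[f(a+\ell w)-f(a)+\ell-A\,h(a)_+]/\ell .$$

At most one pair $(a,\ell)$ is stored at a time. Whenever a pair is stored, we also set $S=Q(a,\ell,w)$ and $\bar w=w$.

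**Algorithm II.**

*Step 0* (Initialization). Set $x=x_0$.

*Step 1* (Reset). Set $G=\emptyset$ and $w=0$, with no pair stored.

*Step 2* (Trial). Draw $t$ uniformly from $(0,1)$ and do one of the following.

a. If no pair is stored, set $y=x+tw$. If (3.1) holds, replace $x$ by $y$ and go to Step 1. Otherwise store $(x,t)$ if $Q(x,t,w)\ge\frac12$.

b. If $(a,\ell)$ is stored, set $y=a+t\ell w$. If $h(y)\le0$, go to Step 3. Otherwise draw $r$ uniformly from the $\nu$ smallest integer powers of 2 that are at least $h(y)/(2K\ell)$, and set

$$t_-=\max\{t-r,0\},\quad t_+=\min\{t+r,1\},\quad a'=a+t_-\ell w,\quad \ell'=(t_+-t_-)\ell .$$

If $Q(a',\ell',w)\ge2S$, store $(a',\ell')$ in place of $(a,\ell)$.

*Step 3* (Update). Add $g(y)$ to $G$. If $|Nr(G)|\le1$, stop and output $x$. Otherwise set $w=w(G)$, discard the stored pair if $K|w-\bar w|>S/2$, and go to Step 2.

**Lemma 3.1.** *The output of either algorithm is $(1,1)$-stationary. On entry to Step 2b we have $\frac12\le S\le2K$ and $Q(a,\ell,w)\ge S/2$.*

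*Proof:* The point $x$ is always feasible, and $|w|\le1$. Each stored pair satisfies $|a-x|+\ell\le1$, since $|a'-a|+\ell'\le\ell$. So every element of $G$ comes from a point within distance 1 of $x$. The rest follows from the storage rules, the bound $Q\le K+1$, and the fact that $Q$ is $K$-Lipschitz in $w$. □

## 4. UPPER BOUNDS

An *iteration* is an execution of Step 2, followed by Step 3 unless the step is serious. It costs one call in Algorithm I and at most three in Algorithm II. A *phase* consists of the iterations following one execution of Step 1. By (3.1), the number of phases is at most

$$\Phi=1+4\Delta/(\delta\varepsilon).$$

In each iteration let $e=(1+\langle g(y),w\rangle)_+$. By Proposition 2, the values $e^2$ in a phase, omitting the last, sum to at most $K^2$. The last is at most $4K^2$. Thus

$$\sum_{\text{phase}}e^2\le5K^2.\tag{4.1}$$

We shall assign a gain $X\ge0$ to each iteration. Suppose that its expectation given the past is always at least $\mu>0$, and that the gains in a phase always sum to at most $C$. Taking expectations of the sum shows that the expected length of the phase is at most $C/\mu$.

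**Theorem 4.1.** *Let $0<\varepsilon\le L$. On every problem in $\mathcal P_n(L,\Delta)$, Algorithm I finds a $(\delta,\varepsilon)$-stationary point in an expected number of iterations at most $323\,\Phi K^3$. If the feasible set is convex, the bound improves to $323\,\Phi K^2$.*

*Proof:* Apply Proposition 3 with $a=x$ and $\ell=1$, so that $p\le\Gamma$. If $\Gamma\le1/(64K)$, then for every $t\in[0,1]$

$$f(x+tw)-f(x)+t\le\sqrt\Gamma+2Kp<\tfrac14.\tag{4.2}$$

Hence every $t\ge\frac12$ outside $Z$ gives a serious step, and such a step has probability at least $\frac12-p\ge\frac13$.

Let $X$ be $64Ke^2$, increased by 3 in a serious step. Its conditional expectation is at least 1, whether or not $\Gamma\le1/(64K)$. By (4.1), its sum over a phase is at most $323K^3$.

If the feasible set is convex and $t\notin Z$, then $[0,t]$ misses $Z$, and the term $2Kp$ in (4.2) is absent. The argument then works with 64 in place of $64K$. □

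The main fact about Algorithm II is that a segment with a large score yields either useful gradients or a subsegment with a larger score.

**Lemma 4.2.** *Consider an execution of Step 2b, with the notation of section 2c. Let $Q'=Q(a',\ell',w)$ if $h(y)>0$, and $Q'=0$ otherwise. Then*

$$\tfrac12Q(a,\ell,w)\le\sqrt\Gamma+p+\nu\,\mathbb E[Q'_+].$$

*Proof:* Extend $\varphi$ and $\eta$ continuously to the line, making them constant on each side of $[0,1]$. For $u\le v$ and $r>0$ put

$$V(u,v)=(\varphi(v)-\varphi(u)-A\eta(u))_+,\qquad U(r)=\frac1r\int_{-\infty}^{\infty}V(u,u+r)\,du .$$

The values $u\in[-1,0]$ show that $U(2)\ge\frac12Q(a,\ell,w)$.

The quotient $V(u,u+r)/r$ is at most $2K$ and vanishes unless $u\in[-r,1]$. As $r\downarrow0$, it tends to 0 on $Z$, and to $\varphi'(u)_+$ almost everywhere on $[0,1]\setminus Z$. So Proposition 3 gives

$$\lim_{r\downarrow0}U(r)\le\sqrt\Gamma .$$

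Next,

$$U(2r)-U(r)=\frac1{2r}\int_{-\infty}^{\infty}[V(t-r,t+r)-V(t-r,t)-V(t,t+r)]\,dt .$$

For $t\notin(0,1)$, the first term in the bracket equals one of the other two. For every $t$, the bracket is at most $A\eta(t)$. Summing over $r=1,\frac12,\frac14,\dots$ therefore gives

$$\tfrac12Q(a,\ell,w)\le\sqrt\Gamma+\int_Z\sum_r\frac{\min\{A\eta(t),V(t-r,t+r)\}}{2r}\,dt .$$

Fix $t\in Z$. The terms with $r\ge A\eta(t)$ sum to at most 1. If a term is nonzero, then $A\eta(t-r)\le4Kr$, and hence $\eta(t)\le r+Kr\le2Kr$. So the remaining nonzero terms have

$$\eta(t)/(2K)\le r<A\eta(t).$$

Each such $r$ is among the $\nu$ candidates of Step 2b. Its term is at most the corresponding $Q'_+$, because $t_+-t_-\le2r$. Integrating over $Z$ completes the proof. □

**Theorem 4.3.** *Let $0<\varepsilon\le L$. On every problem in $\mathcal P_n(L,\Delta)$, Algorithm II finds a $(\delta,\varepsilon)$-stationary point in an expected number of iterations at most $2176\,\Phi\nu K^2$.*

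*Proof:* Let $X$ be $e^2$, increased by 1 in a serious step and by the square of the new score if a pair is stored. We first show that its conditional expectation is at least $1/(128\nu)$. For this we may assume that $\Gamma\le1/(128\nu)$ on the segment being sampled.

In Step 2a we have $p\le\Gamma$. So with probability at least $\frac14$, $t\ge\frac12$ and $y$ is feasible. In that event, either the step is serious or $Q(x,t,w)\ge1-1/(4t)\ge\frac12$. Thus $\mathbb EX\ge\frac1{16}$.

In Step 2b the score is positive, so $\eta(0)\le2K/A$. Since $15\le\nu\le32K$, Proposition 3 gives $p\le1/(64\nu)$, and also $\sqrt\Gamma\le\frac1{32}\le S/16$. Lemmas 3.1 and 4.2 yield

$$\frac S4\le\sqrt\Gamma+p+2S\nu p+\nu\,\mathbb E[Q'\mathbf 1_{Q'\ge2S}]\le\frac S8+\nu\,\mathbb E[Q'\mathbf 1_{Q'\ge2S}].$$

When $Q'\ge2S\ge1$, the new pair is stored and $X\ge Q'$. Thus $\mathbb EX\ge1/(16\nu)$.

It remains to bound the total gain in a phase. Divide the stored pairs into maximal sequences of successive replacements. Scores at least double along such a sequence, so their squares sum to at most $\frac43S^2$, where $S$ is the last score. If the sequence ends with a discard, then by Proposition 2

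$$S^2\le4K^2|w-\bar w|^2\le4K^2(|w|^2-|\bar w|^2).$$

These increments of $|w|^2$ occur over disjoint periods and sum to at most 1. At most one sequence does not end with a discard, and it has $S^2\le4K^2$. With (4.1), the total gain is at most $5K^2+1+\frac{32}3K^2\le17K^2$. □

## 5. A FAMILY OF DIFFICULT PROBLEMS

In this section and the next the notation starts afresh.

The problems consist of $B$ barriers, each opened by a hidden coordinate. Finding that coordinate requires discovering a chain of $\kappa^2$ directions, one at a time. In front of each barrier $f$ has a fine sawtooth, whose rising parts lie inside infeasible layers. These layers fill a fraction of order $1/\kappa$ of each period, and only a call in or very near one can disclose the next direction. Random perturbations conceal the period and the position of the sawtooth.

### 5a. Construction

Fix integers $\kappa\ge20$, $B\ge1$ and $N\ge1$, where $N$ will be the number of calls. Put $m=\kappa^2$ and $D=Bm$. We choose, in this order, a small $\rho_1>0$, a large integer $I$ and a large dimension $n$. The choices depend only on $\kappa$, $B$ and $N$. Inequalities below that hold for all sufficiently small $\rho_1$ are used without comment.

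Let $\rho_{j+1}=\rho_j^8$. Draw $J$ uniformly from $\{1,\dots,I\}$, and put

$$\rho=\rho_J,\qquad \omega=\rho/\kappa,\qquad \tau=\omega/(2m),\qquad \tau_0=\rho_I/(8\kappa^3)\le\tau/4 .$$

Note that $\tau_0$ does not depend on $J$.

Let $W=[0,\omega]+\rho\mathbb Z$. Let $T$ be the continuous function with $T(0)=\rho$, slope $\kappa-1$ on $W$ and slope $-1$ elsewhere. It has period $\rho$, and $\rho\le T<2\rho$.

For each $j\le I$, place independent values, uniform on $[0,\rho_j^{1/2}]$, at the nodes of the grid $\rho_j^{1/3}\mathbb Z^{D+2}$. Let $\theta_j$ be their piecewise multilinear interpolant, and let $\theta=\sum_{j\le I}\theta_j$. Let $\xi=\sum_{j\le I}\xi_j$ be an independent copy. Both are independent of $J$. Since $\theta_j$ has Lipschitz constant at most $\sqrt{D+2}\,\rho_j^{1/6}$, the suprema and Lipschitz constants of $\theta$ and $\xi$ are at most $1/(4000\kappa)$.

Write $x=(s,t,z)\in R\times R\times R^{n-2}$. Let $u_1,\dots,u_D$ be a uniformly random orthonormal frame in $R^{n-2}$, independent of everything else. Let $\Pi$ be the projection onto the ball $|z|\le40\kappa$. Define

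$$\zeta_i=\begin{cases}\langle u_i,\Pi z\rangle&\text{if }m\text{ divides }i,\\ \kappa\langle u_i,\Pi z\rangle&\text{otherwise,}\end{cases}\qquad \hat\zeta_i=\operatorname{sign}(\zeta_i)(|\zeta_i|-\tau_0)_+,$$

$$\pi(x)=(s,t,\hat\zeta_1,\dots,\hat\zeta_D),\qquad \chi=t+\theta(\pi(x)).$$

The map $\pi$ is $\kappa$-Lipschitz.

For $b=1,\dots,B$, *block $b$* consists of the indices $(b-1)m<i\le bm$. Put $y_b=\zeta_{bm}$, $\hat y_b=\hat\zeta_{bm}$ and $r_b=s-60b$. Let $y^-\in R^B$ have components $(-\hat y_b)_+$. Within block $b$ define, downward in $i$,

$$F_{bm}=y_b,\qquad F_i=\max\{F_{i+1}-\tau,\ \min\{\zeta_i,F_{i+1}+\tau\}\},\qquad Y_b=F_{(b-1)m+1}.$$

Then $|Y_b-y_b|\le\omega/2$. Each piece of $Y_b$ has the form $\zeta_i+c$, with $i$ in block $b$ and $|c|\le\omega/2$.

The objective is

$$f=f_0+\sigma+\xi\circ\pi,$$

where

$$f_0=-s-\sum_b\min\{(\hat y_b)_+,\ \tfrac14(20-|r_b|)_+\},$$

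$$\sigma=\min\{T(\chi),\ (3\rho-q)_+\},\qquad q=\min_b\{\kappa(\hat y_b)_++\tfrac14(|r_b|-2)_+\}.$$

The constraint function is

$$h=\max\{-\omega,\ s-60(B+1),\ |z|-20\kappa,\ |y^-|-1,\ \max_b\beta_b,\ \max_b\gamma_b\},$$

where the barriers and the layers are given by

$$\beta_b=\min\{1,\ r_b,\ 90-r_b,\ 2-y_b\},\qquad \gamma_b=4\omega-\operatorname{dist}(\chi,W)-Y_b-(|r_b|-4)_+ .$$

The terms of the sum in $f_0$ have disjoint supports, and it follows from the formulas that $f$ and $h$ are $2\kappa$-Lipschitz. They are semialgebraic on every bounded box. Locally Lipschitz functions with this property are semismooth [2], and hence weakly upper semismooth [17, Proposition 4]. The origin is feasible, $f(0)\le1$, and $f\ge-60(B+1)-5$ on the feasible set. So every realization satisfies

$$(f,h,0)\in\mathcal P_n(2\kappa,130B).\tag{5.1}$$

### 5b. Absence of Stationary Points

**Lemma 5.1.** *No point $x$ with $y_B(x)<2$ is $(\frac12,\frac1{100})$-stationary.*

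*Proof:* Let $x=(s,t,z)$ be feasible with $y_B<2$. From $\beta_B\le0$ and $r_B\le60$ we get $s\le60B$. We distinguish two cases.

*Case I.* Some $b$ has $|r_b(x)|\le1$ and $y_b(x)\le\frac52$. Put $d_s=-1$.

*Case II.* There is no such $b$. Put $d_s=1$.

The set $C=\{b:-21\le r_b(x)\le91\}$ has at most two elements. Define

$$v_b=u_{bm}+\frac1\kappa\sum_{(b-1)m<i<bm}u_i,\qquad d=\Big(d_s,\ 3,\ 7\sum_{b\in C}v_b+2\sum_by_b^-(x)u_{bm}-\frac z\kappa\Big).$$

Since $|v_b|^2\le2$ and $x$ is feasible, the three terms of the last component have norms at most 14, 2 and 20. So $|d|<37$. It suffices to prove that

$$\langle g,d\rangle\le-0.49\quad\text{whenever }|x'-x|\le\tfrac12\text{ and }g\in M(x').\tag{5.2}$$

By the sum, maximum and chain rules for generalized gradients [5, section 2.3], we need only bound the derivative along $d$, which we call the *rate*, of each piece that is active at $x'$.

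Near $x'$ the map $\Pi$ is the identity. The rates of $\chi$ lie in $[2.99,3.01]$, and those of $\xi\circ\pi$ are at most $0.01$. If $i$ is in a block $b\in C$, the rate of $\zeta_i$ is at least $7-\zeta_i(x)/\kappa$. As $\zeta_i(x)\le\zeta_i(x')+\kappa/2$, we obtain:

$$\text{if }i\text{ is in a block }b\in C\text{ and }\zeta_i(x')\le6,\text{ then }\zeta_i\text{ has rate at least }6.\tag{5.3}$$

Suppose first that $h(x')\ge0$. We show that each active piece of $h$ has rate at most $-1$. The first two terms of $h$ are negative at $x'$, so there are four possibilities.

(a) The term $|z|-20\kappa$ is active. The unit vector $z'/|z'|$ has scalar product at least $20\kappa-\frac12$ with $z$. The rate is at most $16-20+1/(2\kappa)$.

(b) The term $|y^-|-1$ is active. Its gradient with respect to $y=(y_b)$ is $-v$, where $v=y^-(x')/|y^-(x')|\ge0$. Since $|y^-(x')|\ge1$, we have $\langle v,y^-(x)\rangle\ge\frac12$ and $\langle v,y(x)\rangle\le-\frac12$. The rate is at most $-1$.

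(c) The term $\gamma_b$ is active. Feasibility of $x$ gives $y_b(x')\ge-\frac32-\tau_0$. Hence $|r_b(x')|\le6$ and $b\in C$. Also $Y_b(x')\le4\omega$, so (5.3) applies to the active pieces of $Y_b$. The rate is at most $3.01-6+1$.

(d) The term $\beta_b$ is active. Then $b\in C$ and $0\le\beta_b(x')\le\frac12$, so the piece 1 is not active. The piece $2-y_b$ has rate at most $-6$ by (5.3). If the piece $r_b$ is active, we are in Case I, and its rate is $-1$. If $90-r_b$ is active, then $89\le r_b(x)\le90.5$. This puts us in Case II, and the rate is again $-1$.

Now suppose that $h(x')\le0$, and consider $f$. If $T(\chi)$ is active in $\sigma$, then $q(x')\le2\rho$. So some $b$ has $\hat y_b\le2\omega$ and $|r_b|\le4$ at $x'$. If $\chi(x')$ were in $W$, we would have

$$\gamma_b(x')\ge4\omega-(2\omega+\tau_0+\omega/2)>0,$$

contrary to feasibility. Thus $T$ has slope $-1$ there, and this piece has rate at most $-2.99$.

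If $3\rho-q$ is active in $\sigma$, each $b$ attaining the minimum in $q$ belongs to $C$ and has $y_b(x')\le1$. By (5.3), the rate is at most $\frac14$. So $\sigma$ always contributes at most $\frac14$ to the rate of $f$.

The sum in $f_0$ also contributes at most $\frac14$. Indeed, only a term with $|r_b(x')|\le20$ matters, and its piece $y_b-\tau_0$ can be active only if $y_b(x')\le6$.

In Case II the rate of $f$ is therefore at most $-1+\frac14+\frac14+0.01=-0.49$.

In Case I, the sum in $f_0$ equals $(\hat y_b)_+$ near $x'$, where $b$ is the index defining the case. If $y_b(x')>\tau_0$, the rate of $f$ is at most $1-6+\frac14+0.01$. Otherwise $q(x')=0$, so $\sigma=T(\chi)$ near $x'$, and the rate is at most $1-2.99+0.01$. This proves (5.2). □

### 5c. Disclosure of Directions

Let $f^k$ and $h^k$ be the functions obtained by replacing every $\zeta_i$ with $i>k$ by zero. They involve the frame only through $u_1,\dots,u_k$. Call $x$ *$k$-low* if $|\zeta_i(x)|<\tau_0$ for all $i>k$. Call $x$ a *hit* if $\operatorname{dist}(\chi(x),W)\le6\omega$.

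**Lemma 5.2.** *Let $0\le k<D$ and let $x$ be $k$-low. Then $(f,h)=(f^{k+1},h^{k+1})$ near $x$. Moreover, $(f,h)=(f^k,h^k)$ near $x$ unless*

$$x\text{ is a hit, and either }m\text{ divides }k\text{ or }|\zeta_k(x)|\ge\tau/2.\tag{5.4}$$

*Proof:* Let $b$ be the block containing $k+1$. The $\hat\zeta_i$ with $i>k$ vanish near $x$. So the corresponding $\zeta_i$ can matter only in $\beta_c$ and $\gamma_c$ with $c\ge b$. The following observations hold both before and after replacing such $\zeta_i$ by zero.

For $c\ge b$ we have $2-y_c>1$, so $\beta_c$ does not involve $y_c$ near $x$. Also $|Y_c|<\omega$, and therefore

$$\gamma_c<5\omega-\operatorname{dist}(\chi,W)-(|r_c|-4)_+ .$$

Let $c>b$. Either $|r_c|\ge5$ and $\gamma_c<-\omega$, or $55\le r_{c-1}\le65$ and $\gamma_c<1=\beta_{c-1}$. In both cases $\gamma_c$ is inactive near $x$. If $x$ is not a hit, then $\gamma_b<-\omega$ is inactive too.

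Finally, since $2\tau_0<\tau$, downward induction gives $F_i=\zeta_i$ near $x$ for $k<i\le bm$. So $Y_b$ involves no index beyond $k+1$. If $m$ does not divide $k$ and $|\zeta_k(x)|<\tau/2$, the induction extends to $i=k$, and $Y_b$ involves no index beyond $k$. □

## 6. LOWER BOUNDS

Fix a deterministic method that makes calls $x_1,\dots,x_N$ and outputs $x_{N+1}$. Apply it to the random problem of section 5, and write $\pi_j=\pi(x_j)$. Let $H$ be the largest size of a set of calls that are hits and whose points $\pi_j$ are pairwise at least $\tau/4$ apart.

**Lemma 6.1.** *If $n$ is sufficiently large, then for either oracle the following holds with probability at least $0.99$: if $\min\{N,B+H\}<D$, the output is not $(\frac12,\frac1{100})$-stationary.*

*Proof:* Fix $J$, $\theta$ and $\xi$. We simulate the method using a counter $k$, initially 0. At each call, if $k<D$, test (5.4) with the $\zeta_i$, $i>k$, replaced by zero, and raise $k$ by one if it holds. Then answer the call from $(f^k,h^k)$. Let $k_j$ be the counter after call $j$.

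In the simulation, the event $k_j=k$ is determined by $u_1,\dots,u_k$, and on this event so is $x_{j+1}$. Given these vectors, each $u_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $n-2-D$. By Chebyshev's inequality, the probability that some $x_{j+1}$, $0\le j\le N$, fails to be $k_j$-low is at most

$$\frac{(N+1)D\,(40\kappa^2)^2}{\tau_0^2\,(n-2-D)} .$$

This is below $0.01$ for large $n$. Outside this event, Lemma 5.2 shows inductively that the simulation is the true run.

Clearly $k_N\le N$. At most $B$ calls raise the counter from a multiple of $m$. If call $j$ raises it from another value $k$, then $x_j$ is a hit and $|\hat\zeta_k(x_j)|\ge\tau/4$. At every earlier call that raised the counter, $\hat\zeta_k=0$. Hence $k_N\le B+H$.

If $k_N<D$, then $|y_B(x_{N+1})|<\tau_0$, and Lemma 5.1 applies. □

The next lemma is the only place where the magnitude of $h$ must be withheld.

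**Lemma 6.2.** *For the sign oracle, if $\rho_1$ is sufficiently small and $I$ is sufficiently large, then $\mathbb P(H\ge150N/\kappa)\le\frac15$.*

*Proof:* Fix the frame. The intervals $\Omega_j=(\rho_j^2,\rho_j^{1/4}]$, $j\le I$, are pairwise disjoint. For the analysis, we halt the run at call $j$, before it is answered, if

(i) $q(x_j)$, or one of the distances $|\pi_j-\pi_i|$ with $i<j$, lies in $\Omega_J$.

Suppose this does not happen. If an earlier leader $l$ has $|\pi_j-\pi_l|\le\rho^2$, we say that $j$ *follows* $l$. Otherwise $j$ is a *leader*, and follows itself. By (i), the points $\pi_l$ of distinct leaders are more than $\rho^{1/4}$ apart, so each call follows exactly one leader. We also halt if

(ii) $j$ is a leader and $\chi(x_j)$ is within $2\rho^2$ of a corner of $T$.

We compare this run with a *modified run*. There, for each new leader $l$, we draw an independent $c_l$ uniformly from $[0,\rho)$. We let $\sigma_l$ be the value of $\sigma(x_l)$ computed with $\theta+c_l$ in place of $\theta$. For all calls following $l$, we use $\theta+c_l$ and $\xi-\sigma_l$ in place of $\theta$ and $\xi$. This applies to the answers, to test (ii) and to the definition of a hit.

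*(a) The two runs have nearly the same law.* Condition on $J$ and on all $\theta_j,\xi_j$ with $j\ne J$. Assign to each leader $l$ the nodes of grid $J$ within distance $2\rho^{1/3}$ of $\pi_l$ in the maximum norm. There are at most $5^{D+2}$ of them. Their values determine $\theta_J$ and $\xi_J$ near $\pi_j$ for every $j$ following $l$.

Distinct leaders have disjoint node sets, because $4\sqrt{D+2}\,\rho^{1/3}<\rho^{1/4}$. So in either run the node values may be drawn afresh when the leader appears.

Interpolation reproduces constants. Hence the modification amounts to adding $c_l$ to these values of $\theta_J$ and subtracting $\sigma_l$ from these values of $\xi_J$. The shift $c_l\le\rho$ is independent of the former values. Given the shifted values of $\theta_J$, the shift $\sigma_l\le2\rho$ is a constant, and the values of $\xi_J$ are still independent and uniform.

Shifting a uniform variable on $[0,\rho^{1/2}]$ by $c$ changes its law by at most $|c|\rho^{-1/2}$ in total variation. Coupling the runs leader by leader, we can therefore make their calls, hits and halts agree, except with probability $3N5^{D+2}\rho_1^{1/2}$.

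*(b) The modified run has few separated hits.* At a leader, $\chi$ is uniform modulo $\rho$, given the past. So (ii) occurs with probability at most $8N\rho_1$. Likewise, the expected number of leaders with $\operatorname{dist}(\chi,W)\le7\omega$ is at most $15N/\kappa$.

If $j$ follows $l$, then $|\chi(x_j)-\chi(x_l)|\le2\rho^2\le\omega$. So every hit follows one of the leaders just counted. Calls with the same leader have $\pi$-distance at most $2\rho^2<\tau/4$. By Markov's inequality, the probability that the modified run is completed with $H\ge150N/\kappa$ is at most $\frac1{10}$.

*(c) The modified run is seldom halted by (i).* Consider an answered call $j$ that follows $l$. We have $q(x_l)\notin\Omega_J$ and $|q(x_j)-q(x_l)|\le(\kappa+1)\rho^2$. So either $q>3\rho$ at both points and $\sigma=0$ at both, or $q<\rho$ at both points and $\sigma=T(\chi)$ at both. In the second case, test (ii) ensures that $T$ is affine between the two values of $\chi$. The value returned for the objective is therefore

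$$f_0(x_j)+\xi(\pi_j)+\alpha\,[\,t_j-t_l+\theta(\pi_j)-\theta(\pi_l)\,],\qquad \alpha\in\{0,-1,\kappa-1\},\tag{6.1}$$

where $\theta$ and $\xi$ are unshifted.

Define the *record* of call $j$ to consist of:

- the index $l$, the number $\alpha$ and the sign of $h(x_j)$;
- the left and right slopes of $T$ and of $\operatorname{dist}(\cdot,W)$ at $\chi(x_j)$;
- the arguments that attain, at $x_j$, each maximum and minimum in the formulas of section 5a.

In the last item, the functions $s$, $t$, $|z|$, $\zeta_i$, $\hat\zeta_i$, $|y^-|$, $\theta\circ\pi$ and $\xi\circ\pi$ are treated as indivisible. None of them depends on $J$. The number of possible records has a bound $R$ depending only on $\kappa$, $B$ and $N$.

The index $J$ and the shifts enter the formulas only through additive constants and the positions of corners. Near $x_j$, the increment of a maximum or minimum is the maximum or minimum of the increments of its attaining arguments. By induction on the formulas, the germs of $f-f(x_j)$ and $h-h(x_j)$ are thus determined by $x_j$, $\theta$, $\xi$ and the record. Together with (6.1), this shows that the whole answer is determined by $x_1,\dots,x_j$, $\theta$, $\xi$ and the record.

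Now fix $\theta$ and $\xi$. Whatever $J$ and the shifts may be, the first $j-1$ records determine $x_1,\dots,x_j$. So all numbers that can ever be tested in (i) belong to one set of at most $N^2R^N$ elements, and this set does not depend on $J$. It meets at most $N^2R^N$ of the intervals $\Omega_j$. As $J$ is independent of $\theta$ and $\xi$, a halt by (i) has probability at most $N^2R^N/I$.

Combining (a), (b) and (c),

$$\mathbb P(H\ge150N/\kappa)\le\tfrac1{10}+3N5^{D+2}\rho_1^{1/2}+8N\rho_1+N^2R^N/I,$$

which is at most $\frac15$ for suitable $\rho_1$ and $I$. □

**Theorem 6.3.** *Suppose that $L\ge4000\varepsilon$ and $\Delta\ge26000\,\delta\varepsilon$, and put*

$$\kappa=\lfloor L/(200\varepsilon)\rfloor,\qquad B=\lfloor\Delta/(26000\,\delta\varepsilon)\rfloor .$$

*Let $n$ be sufficiently large in terms of $\kappa$ and $B$. Consider a randomized method that makes*

(a) *at most $B\kappa^3/400$ calls to the sign oracle, or*

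(b) *fewer than $B\kappa^2$ calls to the value oracle.*

*Then there is a problem in $\mathcal P_n(L,\Delta)$, with semismooth $f$ and $h$, on which its output is $(\delta,\varepsilon)$-stationary with probability less than $\frac14$.*

*Proof:* Use the functions $200\delta\varepsilon\,f(\cdot/(2\delta))$ and $200\delta\varepsilon\,h(\cdot/(2\delta))$ with $x_0=0$. By (5.1), they define a problem in $\mathcal P_n(L,\Delta)$. Its $(\delta,\varepsilon)$-stationary points correspond to the $(\frac12,\frac1{100})$-stationary points of $(f,h)$.

Fix the seed of the method, and add calls if necessary so that it makes exactly $N$. In case (a) take $N=\lfloor B\kappa^3/400\rfloor$. By Lemma 6.2, with probability at least $\frac45$,

$$B+H<B+3D/8<D .$$

In case (b) take $N=D-1$. In either case, Lemma 6.1 bounds the probability of success on the random problem by $0.21$. Averaging over the seed shows that the same bound holds for some fixed problem. □

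**Corollary 6.4.** *Suppose that $L\ge4000\varepsilon$ and $\Delta\ge26000\,\delta\varepsilon$. Let $N_{\rm sign}$ and $N_{\rm value}$ be the least numbers of calls to the respective oracles that suffice, in every dimension, to find a $(\delta,\varepsilon)$-stationary point with probability at least $\frac12$ throughout $\mathcal P_n(L,\Delta)$. There are absolute constants $c_1,c_2>0$ such that*

$$c_1\frac{\Delta L^3}{\delta\varepsilon^4}\le N_{\rm sign}\le c_2\frac{\Delta L^3}{\delta\varepsilon^4},\qquad c_1\frac{\Delta L^2}{\delta\varepsilon^3}\le N_{\rm value}\le c_2\frac{\Delta L^2}{\delta\varepsilon^3}\log\frac L\varepsilon .$$

*Proof:* The lower bounds follow from Theorem 6.3. For the upper bounds, stop Algorithms I and II after twice the numbers of iterations in Theorems 4.1 and 4.3, and apply Markov's inequality. □

*Remarks:* By the last part of Theorem 4.1, the extra factor $L/\varepsilon$ cannot be forced with a convex feasible set.

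The problems of section 5 have extremely large dimension and extremely fine detail. Theorem 6.3 therefore limits guarantees that depend only on $L$, $\Delta$, $\delta$ and $\varepsilon$. It does not exclude better guarantees in moderate dimension.

We do not know whether the logarithm in Theorem 4.3 is needed, or whether that rate can be reached without evaluating $f$ at infeasible points.
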